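# Calibrated Empirical Likelihood in High-Dimensional Regression with Arbitrary Design: The Sharp Rate $p=o(n^{6/7})$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Normal limits for the empirical likelihood ratio of $p$ regression coefficients are known for dimensions up to nearly $n^{2/3}$, under distributional assumptions on the regressors. We study the problem for fixed and random designs that are restricted only through their leverages $h_i$. Let the errors be i.i.d. and independent of the design, with more than eight moments, and let $p\to\infty$ and $\max_i h_i\le n^{-c}$ for some $c>0$. We prove that the ratio, centered at its permutation median and divided by $\sqrt{2p}$, is asymptotically standard normal when $\sum_i h_i^4=o(\sqrt p)$. For leverages of order $p/n$ this means $p=o(n^{6/7})$. The rate is sharp: at order $n^{6/7}$ there are such designs, with bounded errors, for which no deterministic centering and scaling gives a normal limit. Under the same bound on the largest leverage and with more than four moments, the usual centering at $p$ is valid if and only if $\sum_i h_i^2=o(\sqrt p)$. For sign-symmetric scores, a calibrated normal limit holds without moment conditions when the leverages of the scores are at most a small multiple of $1/\log p$.

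**Key words and phrases:** Empirical likelihood; High-dimensional regression; Leverage; Wilks phenomenon.

## 1 Introduction

Empirical likelihood (EL) provides likelihood ratio inference without a parametric model (Owen, 1988). For a linear model of fixed dimension, the empirical likelihood ratio (ELR) has a chi-squared limit (Owen, 1991) and admits a Bartlett correction (Chen, 1993).

When the dimension $p$ grows with the sample size $n$, the chi-squared limit becomes a normal one, and the question is how fast $p$ may grow. Hjort et al. (2009) reached $p=o(n^{1/3})$. Chen et al. (2009) and Liu et al. (2013) approached $n^{1/2}$. The best rate we know of is due to Shen and Xu (2026), who allow $p=o\{(n/\log n)^{2/3}\}$ for i.i.d. sub-Gaussian estimating functions. This nearly matches the rate $o(n^{2/3})$ of Portnoy (1988) for exponential families. Larger dimensions have been handled by changing the statistic, as in Lahiri and Mukhopadhyay (2012) and Chen et al. (2015).

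Guo, Zou and Wang (2013) treated the linear model. Their Theorem 1, for i.i.d. regressors with $q\ge4$ moments, requires $p=o(n^{q/(2q+4)})$ and several conditions on mixed moments. Their Theorem 2, for fixed designs, requires $p=o(n^{1/3})$. Their simulations show that centering the ELR at $p$ is inaccurate for larger $p$, and they propose to calibrate it by changing its center and scale.

In this paper we determine how far a change of center and scale can go when nothing is known about the design except its leverages. For leverages of order $p/n$ and i.i.d. errors with more than eight moments, the answer is exactly $p=o(n^{6/7})$. Below this rate, a change of center restores the normal limit. At this rate, the sign of a single error can move the ELR by as much as its standard deviation. The cause is a second-order bias of the Lagrange multiplier, which is absent under symmetry.

The proofs use leave-one-out expansions, as developed for M-estimation by El Karoui et al. (2013) and, for fixed designs, by Lei et al. (2018). The bias that asymmetric errors cause in high-dimensional M-estimation was studied by Huber (1973) and Mammen (1989). The first-order cancellation behind our Proposition 4 is related to the bias properties of EL found by Newey and Smith (2004) in fixed dimension.

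Section 2 gives the results for random designs. Section 3 gives the fixed design expansions from which they follow. Section 4 shows that the rate is sharp and treats the symmetric case. Section 5 is a discussion, and the proofs are in the Appendix.

## 2 EL in the linear model with random design

Let $Y_i=X_i^\top\beta_0+\epsilon_i$, $1\le i\le n$, with $X_i\in\mathbb R^p$, and put $Z_i=X_i(Y_i-X_i^\top\beta_0)$. The ELR at $\beta_0$ is
$$l_n=-2\sup\Big\{\sum_i\log(nw_i):\ w_i>0,\ \sum_iw_i=1,\ \sum_iw_iZ_i=0\Big\},$$
with $l_n=\infty$ if there are no such weights. Set $\log t=-\infty$ for $t\le0$. Convex duality (Owen, 2001, Chapter 3) gives
$$l_n=2\sup_\lambda\ell(\lambda),\qquad \ell(\lambda)=\sum_i\log(1+Z_i^\top\lambda).$$

Let $H=(h_{ij})$ be the hat matrix, so that $h_{ij}=X_i^\top(\sum_kX_kX_k^\top)^{-1}X_j$. Write
$$h_i=h_{ii},\qquad h=\max_ih_i,\qquad s_k=\sum_ih_i^k,\qquad \tilde s=\sum_{i,j}h_{ij}^3.$$
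We use the following conditions.

**Condition 1.** The errors are i.i.d. and independent of the design. Their law does not depend on $n$, has mean zero and variance $\sigma^2>0$, and satisfies $E|\epsilon_1|^q<\infty$ for some $q\ge4$.

**Condition 2.** $p\to\infty$, and there is $c>0$ such that, with probability tending to one, the design has rank $p$ and $h\le n^{-c}$.

**Condition 3.** $s_4=o_p(\sqrt p)$.

The rows $X_i$ need not be independent, identically distributed or centered. They may also be deterministic.

For a permutation $\pi$, let $l_n^\pi$ be the ELR computed from the vectors $X_i(Y_{\pi(i)}-X_{\pi(i)}^\top\beta_0)$. Let $\hat a_n$ be a median of the $n!$ values $l_n^\pi$. It depends only on the data and the hypothesized $\beta_0$.

**Theorem 1.** *Assume Conditions 1 and 2.*

*(i) If $q>8$ and Condition 3 holds, then*
$$(l_n-\hat a_n)/\sqrt{2p}\xrightarrow{d}N(0,1).\tag{2.1}$$
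*The same limit holds with a center that depends only on the design and the error law.*

*(ii) If $q>4$, then*
$$(l_n-p)/\sqrt{2p}\xrightarrow{d}N(0,1)\tag{2.2}$$
*holds if and only if $s_2=o_p(\sqrt p)$. If $q=4$, then (2.2) holds whenever $s_\kappa=o_p(\sqrt p)$ for some $\kappa\in(1,2)$.*

Part (i) is the main result. If $h=O_p(p/n)$, then $s_k$ has order $p^k/n^{k-1}$, and Condition 3 reads $p=o(n^{6/7})$. For i.i.d. regressors, a moment bound on their length is enough.

**Corollary 1.** *Assume Condition 1 and $p\to\infty$. Let the $X_i$ be i.i.d., with $\Sigma_n=EX_1X_1^\top$ nonsingular and $E(X_1^\top\Sigma_n^{-1}X_1)^{r/2}=O(p^{r/2})$.*

*(a) If $q>8$, $r>14$ and $p=o(n^{6/7})$, then (2.1) holds.*

*(b) If $q>4$, $r>6$ and $p=o(n^{2/3})$, then (2.2) holds.*

*(c) If $q=r=4$ and $p\le n^{1/2-c}$ for some $c>0$, then (2.2) holds.*

Part (c) already contains Theorem 1 of Guo et al. (2013), without their Conditions 3, 5, 6 and 7. Within the present model, part (b) removes the logarithm and the sub-Gaussian assumption from the result of Shen and Xu (2026). Part (a) reaches dimensions at which (2.2) is false, since $s_2\ge p^2/n$.

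## 3 EL for the linear model with fixed design

Now let $X_i=x_i$ be deterministic. Conditions 1 and 2 are assumed throughout this section. The ELR is invariant under nonsingular linear maps of the scores, so we take
$$\sigma=1,\qquad \sum_ix_ix_i^\top=I,\qquad h_{ij}=x_i^\top x_j.$$
Indices with $x_i=0$ contribute nothing and are omitted from sums. With $\mu_k=E(\epsilon_1/\sigma)^k$, define
$$Q_n=\sum_{i\ne j}h_{ij}\epsilon_i\epsilon_j,\qquad B_n=\tfrac12\mu_4s_2-\tfrac13\mu_3^2\tilde s.$$
Here $B_n$ is the Bartlett term known from fixed dimension (Chen, 1993). Since $|\tilde s|\le s_2$ and $\mu_4\ge1+\mu_3^2$, we have $s_2/2\le B_n\le\mu_4s_2$.

The usual argument shows that $\max_i|Z_i^\top\lambda|$ is small at the maximizer of $\ell$, and then expands the logarithm. That step can fail for the designs considered here. We work instead with a tilted criterion whose maximizer has mean exactly zero.

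Fix $\kappa\in(1,q/2)$, and put $M_i=h_i^{-\kappa/q}$ and $J=\{i:|\epsilon_i|>M_i\}$. For $i\notin J$ let $e_i=\epsilon_i$. For $i\in J$ let $e_i$ be an independent draw from the law of $\epsilon_i$ given $|\epsilon_i|\le M_i$. Then the $e_i$ are independent, and $(e_1,\dots,e_n)$ is independent of $J$.

Fix two smooth functions on $\mathbb R$. The first, $\rho$, is concave, equals $\log(1+t)$ for $|t|\le1/2$, and has a compactly supported second derivative. The second, $\phi$, is even and convex, vanishes on $[-1/4,1/4]$, and has $\phi''(t)=1$ for $|t|\ge1/2$. With $|\cdot|$ the Euclidean norm, put
$$f_i(v)=\rho(e_iv)-M_i^{-2}\phi(M_iv),\qquad L(\lambda)=\sum_if_i(x_i^\top\lambda)-b^\top\lambda-\frac{|\lambda|^2}{2n}.\tag{3.1}$$
Let $\hat\lambda$ maximize $L$. The deterministic vector $b$ is chosen so that $E\hat\lambda=0$, which is possible by Lemma 1. Finally, set $a_n=2EL(\hat\lambda)$.

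**Proposition 1.** $l_n=2L(\hat\lambda)+O_p(|b|^2+s_\kappa+1)$.

**Proposition 2.** *Both $a_n-p-B_n$ and $|b|^2$ are $o(s_2)+O(s_\kappa)$.*

**Proposition 3.** *$2L(\hat\lambda)=a_n+Q_n+o_p(\sqrt p)$, and $Q_n/\sqrt{2p}\xrightarrow{d}N(0,1)$.*

**Proposition 4.** *If $q>8$ and $\kappa=4$, then $|b|^2=O(s_4)$.*

Together with $s_4\le h^2s_2$, the four propositions give the following theorem.

**Theorem 2.** *For a fixed design under Conditions 1 and 2, $Q_n/\sqrt{2p}\xrightarrow{d}N(0,1)$, and for every $\kappa\in(1,q/2)$,*
$$l_n=p+B_n+Q_n+o_p(\sqrt p+s_2)+O_p(s_\kappa).\tag{3.2}$$
*If $q>8$, there are constants $a_n=p+B_n\{1+o(1)\}$ such that*
$$l_n=a_n+Q_n+o_p(\sqrt p)+O_p(s_4).\tag{3.3}$$

**Remarks.** (1) The fixed designs of Guo et al. (2013) have $h=O(p/n)$. Their scale factor is $\{2p+(\mu_4-3)s_2\}^{1/2}\sim\sqrt{2p}$. Thus (3.2) extends their rate $o(n^{1/3})$ to $o(n^{2/3})$. When $q>8$, (3.3) extends it to $o(n^{6/7})$ after recentering.

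(2) By (3.2), if $q>4$ and $B_n/\sqrt{2p}\to\theta<\infty$, then $(l_n-p)/\sqrt{2p}\xrightarrow{d}N(\theta,1)$.

## 4 Sharpness of the growth rate

The remainder $O_p(s_4)$ in (3.3) is attained by a one-way layout with a few added points. Fix an integer $\nu\ge0$. Let the first $\nu$ design points equal $p^{-1/2}(1,\dots,1)^\top$. Let the others consist of $n_g$ copies of the $g$th coordinate vector, $1\le g\le p$, where $\max_g|n_gp/n-1|\to0$. This design has $h=\{1+o(1)\}p/n$, which is asymptotically the smallest possible value.

**Theorem 3.** *For this design, let the errors satisfy Condition 1 and be bounded, with $\mu_3=0$ and $\mu_5\ne0$. Suppose that $p\le n^{1-c}$ for some $c>0$, and that $p^{7/2}/n^3\to\tau\in(0,\infty]$. Let $\mathcal I$ be the indicator that $\mu_5\epsilon_i>0$ for some $i\le\nu$. Then there are constants $c_n$, and variables $T_n\xrightarrow{d}N(0,1)$ independent of $\mathcal I$, such that*
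$$l_n=c_n+\sqrt{2p}\,T_n-\mu_5^2\,\frac{p^4}{n^3}\,\{\mathcal I+o_p(1)\}.\tag{4.1}$$
*If $\nu\ge1$, no deterministic centering and scaling of $l_n$ converges to $N(0,1)$.*

An admissible error law takes the values $1,-2,3$ with probabilities $0.5,0.4,0.1$.

The same obstruction occurs for i.i.d. regressors. Let $X_i=p^{-1/2}(1,\dots,1)^\top$ with probability $1/n$, and otherwise let $X_i$ be a uniformly chosen coordinate vector. Then $X_i^\top\Sigma_n^{-1}X_i\le2p$, so the moment bound of Corollary 1 holds for every $r$.

**Corollary 2.** *For these regressors, with the errors and dimension of Theorem 3 and $\tau<\infty$, there is no function $c_n'$ of the design such that $(l_n-c_n')/\sqrt{2p}\xrightarrow{d}N(0,1)$.*

The example relies on asymmetry. Call the scores *sign-symmetric* if their joint law is unchanged when any one $Z_i$ is replaced by $-Z_i$. This holds for errors that are independent and symmetric given the design, whatever their scales or tails. Boot and Ligtenberg (2023) used such invariance for the continuously updated GMM statistic, the quadratic analogue of the ELR.

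**Theorem 4.** *There is an absolute constant $c_*>0$ with the following property. Let the scores be sign-symmetric and $p\to\infty$. Suppose that, with probability tending to one, they span $\mathbb R^p$ and*
$$\max_iZ_i^\top\Big(\sum_jZ_jZ_j^\top\Big)^{-1}Z_i\le c_*/\log p.$$
*Let $a_n^*$ be a median of the ELR over the $2^n$ sign changes of the scores. Then $(l_n-a_n^*)/\sqrt{2p}\xrightarrow{d}N(0,1)$.*

The order $1/\log p$ is optimal. In a one-way layout with groups of size $\lfloor\log_2p\rfloor$ and errors $\pm1$, some group has constant sign with probability at least $1-e^{-2}$, and then $l_n=\infty$.

## 5 Discussion

For designs with $h=O(p/n)$ and i.i.d. errors with more than eight moments, centering at $p$ works up to $o(n^{2/3})$ and recentering works up to $o(n^{6/7})$. The second threshold is a worst case over designs and error laws. Theorem 4 shows that particular models can do better.

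Under Condition 1, the full permutation distribution gives a valid test in any dimension. The contribution of Theorem 1 is the limit law: only the center has to be learned, while the scale remains $\sqrt{2p}$. We do not claim that the moment orders are optimal, and we have not studied finite-sample accuracy.

## Appendix: Proofs

Until the proof of Theorem 1 we work in the setting of Section 3, with $n$ large. All $O$ and $o$ terms are uniform in the indices. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_k$ for the $L^k$ norm. The following published results are used.

**(F1)** (Tropp, 2012, Theorem 1.1.) Let $V$ be a sum of independent positive semidefinite $p\times p$ matrices of norm at most $\delta$. Let $\gamma$ be the smallest eigenvalue of $EV$, and let $0<u<1$. The smallest eigenvalue of $V$ is below $(1-u)\gamma$ with probability at most $p\exp\{-u^2\gamma/(3\delta)\}$. The same bound holds for the largest eigenvalue exceeding $(1+u)\gamma$, where $\gamma$ is now the largest eigenvalue of $EV$.

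**(F2)** If $V,V_1,\dots,V_n$ are functions of $n$ independent variables and $V_j$ does not involve the $j$th, then
$$\|V-EV\|_k\le C_k\Big\|\Big\{\sum_j(V-V_j)^2\Big\}^{1/2}\Big\|_k,\qquad k\ge2.$$
Indeed, with $E_j$ the expectation given the first $j$ variables, the martingale differences of $V$ are $(E_j-E_{j-1})(V-V_j)$. Apply the square function inequality (Burkholder, 1973), and then the inequality $\|\{\sum(E_jU_j)^2\}^{1/2}\|_k\le C_k\|(\sum U_j^2)^{1/2}\|_k$ of Stein (1970).

**(F3)** (de Jong, 1987.) Let $\epsilon$ have i.i.d. standardized entries from a fixed law with four moments. Let $A_n$ be symmetric with zero diagonal and $\|A_n\|^2=o(\operatorname{tr}A_n^2)$. Then $\epsilon^\top A_n\epsilon/(2\operatorname{tr}A_n^2)^{1/2}\xrightarrow{d}N(0,1)$.

Since $H$ is a projection,
$$\Big|\sum_i\alpha_ix_i\Big|^2\le\sum_i\alpha_i^2,\quad \sum_jh_{ij}^2=h_i,\quad |h_{ij}|\le\sqrt{h_ih_j},\quad \sum_{i,j}|h_{ij}|^3\le s_2,\quad s_k\ge\frac{p^k}{n^{k-1}}\ \ (k\ge1).\tag{A1}$$
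Put $m_i=\max(1,|e_i|)$, $\xi_i=(e_i-Ee_i)/\sqrt{\operatorname{Var}e_i}$ and $\delta=\max_iM_i^2h_i=h^{1-2\kappa/q}$. Then $\delta$ is at most a negative power of $n$. For $0\le k\le q$, we have $E(|\epsilon_i|^k+|e_i|^k;\,i\in J)=o(M_i^{k-q})$ and $M_i^{k-q}\le h_i^{\kappa-k/2}$. Hence
$$\begin{gathered}P(i\in J)\le Ch_i^\kappa,\qquad |Ee_i|\le Ch_i^{\kappa-1/2},\qquad \|e_i-\epsilon_i\|_4=o(1),\\ |Ee_i^2-1|+E(e_i-\epsilon_i)^2+\|e_i-\xi_i\|_4\le Ch_i^{\kappa-1}.\end{gathered}\tag{A2}$$
Also, since $m_i^2h_i\le\delta$,
$$|\xi_i|\le Cm_i,\qquad Em_i^q\le C,\qquad h_i^{k/2}Em_i^k=o(h_i^2)\quad(k>4).\tag{A3}$$

Let $L_j$ be $L$ without the term $\rho(e_jx_j^\top\lambda)$, and let $\hat\lambda_j$ be its maximizer. Define
$$\begin{gathered}z_i=e_ix_i,\quad S=\sum_iz_iz_i^\top,\quad d_j=\hat\lambda-\hat\lambda_j,\quad D=(d_1,\dots,d_n),\quad \tilde\lambda=\sum_ix_i\xi_i,\quad R=\hat\lambda-\tilde\lambda,\\ v_i=x_i^\top\hat\lambda,\qquad y_i=x_i^\top\hat\lambda_i,\qquad g_i=x_i^\top\tilde\lambda,\qquad \gamma_i=g_i-h_i\xi_i.\end{gathered}$$
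The pair $(y_i,\gamma_i)$ is independent of $e_i$. Let $\Pi$ be the orthogonal projection onto $\{x_i:i\in J\}^\perp$.

**Lemma 1.** *There is $b$ with $E\hat\lambda=0$ and $|b|\le Cn^2$. For this $b$, $|\hat\lambda|+|\hat\lambda_j|\le Cn^3$.*

*Proof.* We have $|\sum z_i|\le n$ and $I/n\le-\nabla^2L\le KI$, with a deterministic $K=Cn$. The function $b\mapsto E\max L$ is differentiable with gradient $-E\hat\lambda$, and its value at zero is at most $n^3/2$. Evaluating $L$ at $-b/K$ bounds it below by $(|b|^2/2-n|b|)/K$. It therefore has a minimizer, at which $E\hat\lambda=0$ and $|b|\le Cn^2$. Strong concavity bounds $|\hat\lambda|$ and $|\hat\lambda_j|$ by $n(n+|b|)$. ∎

The next lemma is deterministic. It bounds the joint effect of all single-observation changes.

**Lemma 2.** *Let $F(\lambda)$ be $\sum_if_i(x_i^\top\lambda)$ plus a polynomial of degree at most two. Suppose that $0<m_i\le M_i$ and*
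$$-\nabla^2F\ge I/K,\qquad |f_i'''|\le Km_i^2M_i,\qquad \sum_im_i^2x_ix_i^\top\le KI.$$
*Let $\nabla F(\lambda)=0$ and $\nabla F(\lambda-d_j)=w_jx_j$, with $|w_j|\le Km_j$. Then $|d_j|\le K|w_jx_j|$. If $\delta=\max_i M_i^2h_i$ is below a constant depending only on $K$, then $D=(d_1,\dots,d_n)$ satisfies $\|D\|\le C(K)$.*

*Proof.* The first claim follows from strong concavity, and it gives $|d_j|\le C\sqrt\delta$. With $A=-\nabla^2F(\lambda)$, Taylor's formula yields
$$Ad_j=w_jx_j-\sum_im_ix_iN_{ij},\qquad |N_{ij}|\le Km_iM_i(x_i^\top d_j)^2.$$
Thus $\|D\|\le C(1+\|N\|)$. For unit vectors $\alpha,\alpha'$, the Cauchy–Schwarz inequality gives
$$|\alpha^\top N\alpha'|\le K\Big\{\sum_i\alpha_i^2M_i^2|D^\top x_i|^2\Big\}^{1/2}\Big\{\sum_j\alpha_j'^2\sum_im_i^2(x_i^\top d_j)^2\Big\}^{1/2}\le C\delta\|D\|.$$
Hence $\|D\|\le C+C\delta\|D\|$, which proves the second claim. ∎

**Lemma 3.** *Let $\theta$ be any of $\hat\lambda$, $\hat\lambda_j$, $\Pi\hat\lambda$, $\tilde\lambda$ and $\tilde\lambda-x_j\xi_j$. Then $\|a^\top\theta\|_k\le C_k|a|$ for all deterministic $a$ and all $k\ge2$. Moreover, there is an event $\mathcal E$, with $P(\mathcal E^c)=O(n^{-k})$ for every $k$, on which*
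$$\|S-I\|=o(1),\qquad \|D\|\le C,\qquad |d_j|\le C|z_j|,\qquad \max_{i,\theta}M_i|x_i^\top\theta|\le\delta^{1/4}.$$

*Proof.* By (F1) and (A2), outside an event of the stated probability, $\|S-I\|=o(1)$ and $\sum_i\min(e_i^2,1)x_ix_i^\top\ge I/C$. The construction (3.1) gives $-f_i''\ge\frac49\min(e_i^2,1)$ and $|f_i'''|\le Cm_i^2M_i$. Since $\rho'$ is bounded, Lemma 2 applies with $w_j=e_j\rho'(e_jy_j)$. It gives the bounds on $D$ and $d_j$.

On the exceptional event, Lemma 1 gives $\|D\|\le Cn^4$. Hence every moment of $\|D\|$ is bounded. Since $E\hat\lambda=0$, (F2) gives $\|a^\top\hat\lambda\|_k\le C_k|a|$. The bound for $\hat\lambda_j$ follows, and the bound for $\Pi\hat\lambda$ follows by conditioning on $J$. For the last two vectors, use (F2) with $\sum_j(a^\top x_j)^2\xi_j^2\le C(1+\|S\|)|a|^2$, noting that $\|S\|\le n$ always. Finally, $\|M_ix_i^\top\theta\|_k\le C_k\sqrt\delta$, so Markov's inequality and a union bound give the last assertion. ∎

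Two consequences will be used repeatedly. First, on $\mathcal E$ and on the convex hull of these vectors, the terms in $\phi$ vanish, $\rho$ is the logarithm, and $\|\nabla^2L+I\|=o(1)$.

Second, by Lemma 1 and (A3), each variable whose expectation is taken below has $L^{3/2}$ norm at most a fixed power of $n$. Inserting or removing the indicator of $\mathcal E$ therefore changes its expectation by $O(n^{-k})$ for every $k$. We omit these errors.

**Lemma 4.** *With probability tending to one, every $\lambda$ with $\max_i|Z_i^\top\lambda|\le1/2$ satisfies $0\le l_n-2\ell(\lambda)\le C|\nabla\ell(\lambda)|^2$.*

*Proof.* Choose $c_0>0$ such that $P(\epsilon_1\ge c_0)$ and $P(\epsilon_1\le-c_0)$ are both at least $c_0$. Then
$$\sum_i(Z_i^\top\theta)_-^2\ge c_0^2\sum_i\big[1\{\epsilon_i\le-c_0\}(x_i^\top\theta)_+^2+1\{\epsilon_i\ge c_0\}(x_i^\top\theta)_-^2\big],$$
and the right side has mean at least $c_0^3|\theta|^2$.

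We bound its deviation from the mean by the chaining argument of Rudelson and Vershynin (2008). By Hoeffding's inequality and $\sum_i(x_i^\top\theta)^2=|\theta|^2$, the centered process has sub-Gaussian increments on the unit ball for a constant multiple of the norm $\max_i|x_i^\top\theta|$. The covering numbers of the ball in this norm satisfy
$$\log\mathcal N(u)\le\min\{p\log(3/u),\ Ch\,u^{-2}\log n\},\qquad 0<u\le1.$$
These are the volume bound and the dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3). Dudley's integral, split at $u=1/n$, bounds the expected supremum by $C\sqrt h\log^{3/2}n\to0$. So, with probability tending to one, $\sum_i(Z_i^\top\theta)_-^2\ge c_0^3|\theta|^2/2$ for all $\theta$.

For $|t|\le1/2$ and all real $u$,
$$\log(1+t+u)\le\log(1+t)+u/(1+t)-\tfrac29u_-^2.$$
Hence $\ell(\lambda+\theta)\le\ell(\lambda)+\theta^\top\nabla\ell(\lambda)-c_0^3|\theta|^2/9$. Maximizing over $\theta$ finishes the proof. ∎

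### Proof of Proposition 1

Let $\lambda'=\Pi\hat\lambda$. Then $Z_i^\top\lambda'=z_i^\top\lambda'$ for every $i$, both sides being zero for $i\in J$. On $\mathcal E$,
$$\ell(\lambda')=L(\lambda')+b^\top\lambda'+\frac{|\lambda'|^2}{2n},\qquad \nabla\ell(\lambda')=\nabla L(\lambda')+b+\frac{\lambda'}n+\sum_ix_i(\epsilon_i-e_i),$$
and $|L(\lambda')-L(\hat\lambda)|+|\nabla L(\lambda')|^2\le C|\lambda'-\hat\lambda|^2$.

The projection $I-\Pi$ has rank at most $\#J$ and is independent of $\hat\lambda$. Lemma 3 and (A2) therefore give $E|\lambda'-\hat\lambda|^2\le Cs_\kappa$. Lemma 3 also gives $E(b^\top\lambda')^2\le C|b|^2$ and $E|\lambda'|^2\le Cp$. Finally,
$$E\Big|\sum_ix_i(\epsilon_i-e_i)\Big|^2\le\sum_i\{h_iE(\epsilon_i-e_i)^2+(Ee_i)^2\}\le Cs_\kappa.$$
Apply Lemma 4 at $\lambda'$. ∎

### Proof of Proposition 2

Call a quantity *small* if it is $o(s_2)+O(s_\kappa)$. Write $V\approx V'$ if $E|V-V'|^2$ is small. Let $t_i=e_ig_i=e_i\gamma_i+h_ie_i\xi_i$, so that $|t_i|\le Cm_i(|\gamma_i|+\sqrt{h_i})$.

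*Step 1: the value at $\tilde\lambda$.* We have
$$E\gamma_i=0,\quad E\gamma_i^2=h_i-h_i^2,\quad E\gamma_i^3=\sum_{j\ne i}h_{ij}^3E\xi_j^3,\quad E\gamma_i^4=3h_i^2+O(hh_i^2).$$
By independence, (A1)–(A3) and Lemma 3, $\sum E|t_i|^5$ is small. Up to small terms,
$$\sum Et_i=p,\quad \sum Et_i^2=p+(\mu_4-1)s_2,\quad \sum Et_i^3=\mu_3^2\tilde s+3\mu_4s_2,\quad \sum Et_i^4=3\mu_4s_2.$$
Also $Eb^\top\tilde\lambda=0$ and $E|\tilde\lambda|^2/n=p/n=o(s_2)$. Expanding the logarithm gives, up to a small term,
$$2EL(\tilde\lambda)=p+(1-\mu_4/2)s_2+\tfrac23\mu_3^2\tilde s.\tag{A4}$$

*Step 2: the gradient at $\tilde\lambda$.* Let $G=\nabla L(\tilde\lambda)+b$. On $\mathcal E$, $G=\sum z_i/(1+t_i)-\tilde\lambda/n$, and
$$(1+t_i)^{-1}=1-t_i+e_i^2\gamma_i^2+O\{m_i^3(|\gamma_i|+\sqrt{h_i})^3\}.$$
The remainder has second moment $o(h_i^2)$, and $|\sum\alpha_iz_i|^2\le\|S\|\sum\alpha_i^2$. By (A2), $\sum x_ie_i\approx\sum x_i\xi_i=\sum x_ig_i$. Therefore
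$$G\approx\sum_ix_i\{(1-e_i^2)\gamma_i+h_i(1-e_i^2)\xi_i+e_i^3\gamma_i^2\}.$$
We treat the three terms in turn.

For centered functions $\zeta_i$ of $e_i$,
$$E\Big|\sum_ix_i\zeta_i\gamma_i\Big|^2=\sum_{i\ne j}\{h_ih_{ij}^2E\zeta_i^2+h_{ij}^3E(\zeta_i\xi_i)E(\zeta_j\xi_j)\}\le2\sum_ih_i^2E\zeta_i^2.$$
Let $\chi_i=\xi_i^2-1-(E\xi_i^3)\xi_i$. It is orthogonal to $1$ and $\xi_i$, and $E\chi_i^2=\mu_4-1-\mu_3^2+o(1)$. The variable $1-e_i^2+\chi_i+\mu_3\xi_i$ has mean $O(h_i^{\kappa-1})$ and variance $o(1)$. So the first term is $\approx-\sum x_i(\chi_i+\mu_3\xi_i)\gamma_i$.

The second term has independent summands, with total variance at most $C\sum h_i^3Em_i^6=o(s_2)$. Since $E(1-e_i^2)\xi_i=-\mu_3+o(1)$, it is $\approx-\mu_3\sum x_ih_i$.

For the third term, take $\zeta_i=e_i^3-Ee_i^3$. The diagonal part of $E|\sum x_i\zeta_i\gamma_i^2|^2$ is $o(s_2)$ by (A3). For $i\ne j$, condition on all variables except $e_i$ and $e_j$. The expectation of $(\zeta_j\gamma_i^2)(\zeta_i\gamma_j^2)$ then factorizes, and its first factor is
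$$2h_{ij}(\gamma_i-h_{ij}\xi_j)E(\zeta_j\xi_j)+h_{ij}^2E(\zeta_j\xi_j^2).$$
This has $L^2$ norm at most $C|h_{ij}|\sqrt{h_i}$, because $Em_j^5\le Ch_j^{-1/2}$. The off-diagonal part is thus at most $Ch\sum|h_{ij}|^3=o(s_2)$. Hence the third term is $\approx\mu_3\sum x_i\gamma_i^2$.

Next,
$$\gamma_i^2-h_i-\sum_{k\ne l}h_{ik}h_{il}\xi_k\xi_l=\sum_{k\ne i}h_{ik}^2(\xi_k^2-1)-h_i^2-2h_i\xi_i\gamma_i,$$
which has second moment $O(hh_i^2)$. With $T_{kl}=\sum_ix_ih_{ik}h_{il}$ and $V_{kl}=T_{kl}-h_{kl}(x_k+x_l)/2$, we conclude that
$$G\approx G_0:=-\sum_{k\ne l}h_{kl}x_k\chi_k\xi_l+\mu_3\sum_{k\ne l}V_{kl}\xi_k\xi_l.$$
The two sums are centered and orthogonal. From $H^2=H$,
$$\sum_{k,l}|T_{kl}|^2=\sum_{k,l}h_{kl}x_k^\top T_{kl}=\tilde s,\qquad \sum_{k,l}h_{kl}^2|x_k+x_l|^2=2(s_2+\tilde s).$$
So $\sum_{k,l}|V_{kl}|^2=(s_2-\tilde s)/2$, and the terms with $k=l$ contribute $O(hs_2)$. Hence
$$E|G_0|^2=(\mu_4-1)s_2-\mu_3^2\tilde s+o(s_2).\tag{A5}$$

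*Step 3: conclusion.* On $\mathcal E$, $G-b=\bar AR$ with $\|\bar A-I\|=o(1)$. Since $ER=EG_0=0$, taking expectations gives
$$|b|\le\|G-G_0\|_2+o(1)(\|G\|_2+|b|).$$
Thus $|b|^2$ is small, $G-b\approx G_0$, and
$$E|R|^2=O(s_2+s_\kappa)=o(p).\tag{A6}$$
On $\mathcal E$ we also have $2L(\hat\lambda)-2L(\tilde\lambda)=\{1+o(1)\}|G-b|^2$. Its expectation differs from (A5) by a small term. Here the cross term is small because $s_\kappa=o(s_2)$ for $\kappa>2$, while $s_2\le s_\kappa$ for $\kappa\le2$. Adding (A4) and (A5) gives the formula for $a_n$. ∎

### Proof of Proposition 3

Let $Q_n'=\sum_{i\ne j}h_{ij}\xi_i\xi_j$. By (A2), $E(Q_n-Q_n')^2=o(p)$. By optimality,
$$\rho(e_jy_j)\le L(\hat\lambda)-L_j(\hat\lambda_j)\le\rho(e_jv_j).$$
On $\mathcal E$, both bounds equal $e_jy_j+O\{m_j^2(y_j^2+h_j)\}$, and $y_j-\gamma_j=x_j^\top R+O(m_jh_j)$. The part of $Q_n'$ that involves $\xi_j$ is $2\xi_j\gamma_j$. By (F2), independence and (A6),
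$$\operatorname{Var}\{2L(\hat\lambda)-Q_n'\}\le C\sum_j\{E(y_j-\gamma_j)^2+h_jE(e_j-\xi_j)^2+h_j^2\}=o(p).$$
The matrix of $Q_n$ has norm at most one, and the trace of its square is $p-s_2\sim p$. So (F3) gives the normal limit. ∎

For the next lemma and Proposition 4, let $q>8$ and $\kappa=4$. Define
$$\omega_j=\sum_ih_{ij}^2(h_i+h_j)+n^{-2}.$$
Then $\omega_j\ge h_j^2$ and $\omega_j\ge h_j/n$. By the Cauchy–Schwarz inequality and (A1),
$$\sum_j\omega_j^2\le2\sum_{i,j}h_{ij}^2h_j(h_i+h_j)^2+2n^{-3}\le Cs_4.\tag{A7}$$
Since $Ev_i=0$ and $|v_i-y_i|\le Cm_ih_i$ on $\mathcal E$, independence gives
$$E(e_i^3y_i)=Ee_i^3\,Ey_i=O(h_i).\tag{A8}$$

**Lemma 5.** *$Ev_j^2=h_j+O(\omega_j)$ and $Ev_j^3=O(\omega_j)$.*

*Proof.* Write $a=x_j$, and let $U$ be the matrix with rows $z_i^\top$. On $\mathcal E$ put
$$A=I/n+\sum_i(1+e_iv_i)^{-2}z_iz_i^\top,\qquad W=\operatorname{diag}\{(1+e_ly_l)^{-1}\}.$$
Expanding $\nabla L(\hat\lambda_l)=z_l/(1+e_ly_l)$ about $\hat\lambda$ gives $AD=U^\top(W-N)$, where $|N_{il}|\le C(z_i^\top d_l)^2$. By Lemma 3, $\sum_l(z_i^\top d_l)^2\le C|z_i|^2$ and $\sum_i(z_i^\top d_l)^2\le C|z_l|^2$. Hence
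$$|\alpha^\top N\alpha'|^2\le C\sum_i\alpha_i^2|z_i|^2\sum_l\alpha_l'^2|z_l|^2,\tag{A9}$$
and in particular $\|N\|\le C$. Define
$$\Phi=|(S-I)a|^2+\sum_ih_{ij}^2m_i^4(h_i+y_i^2)+h_j/n.$$
Since $(S-I)a=\sum_i(e_i^2-1)h_{ij}x_i$, independence and (A2) give $E\Phi\le C\omega_j$. Using $v_i^2\le C(y_i^2+h_i)$ and (A9), we have on $\mathcal E$
$$|(A-I)a|^2+|(W-I)Ua|^2+|NUa|^2+|N^\top Ua|^2+|a^\top U^\top NUa|\le C\Phi.\tag{A10}$$
As $D^\top a=(W-N^\top)UA^{-1}a$, it follows that $|D^\top a-Ua|^2\le C\Phi$. Then (F2) and (A2) yield
$$E(v_j-g_j)^2\le C\sum_lE(a^\top d_l-h_{lj}\xi_l)^2\le C\omega_j.\tag{A11}$$

Let $A'=U^\top(W-N)U$, so that $DU=A^{-1}A'$. By (A10), $|(A'-A)a|^2\le C\Phi$. Moreover,
$$(1+e_iy_i)^{-1}-(1+e_iv_i)^{-2}=e_iy_i+O\{m_i^2(y_i^2+h_i)\}.$$
Therefore
$$a^\top DUa=h_j+a^\top(A'-A)a+a^\top(A^{-1}-I)(A'-A)a=h_j+\sum_ih_{ij}^2e_i^3y_i+O(\Phi).$$
By (A8), its expectation is $h_j+O(\omega_j)$. Since $\hat\lambda_l$ is independent of $\xi_l$,
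$$E(v_jg_j)=\sum_lh_{lj}E(\xi_la^\top d_l)=E(a^\top DUa)+\sum_lh_{lj}E\{(\xi_l-e_l)a^\top d_l\}.$$
In the last sum, write $a^\top d_l=e_lh_{lj}+(D^\top a-Ua)_l$. Then (A2) and the Cauchy–Schwarz inequality show that the sum is $O(\omega_j)$. Now $Eg_j^2=h_j$, so
$$Ev_j^2=2E(v_jg_j)-h_j+E(v_j-g_j)^2=h_j+O(\omega_j).$$
Finally, $|Eg_j^3|\le C\sum_i|h_{ij}|^3\le C\omega_j$. Lemma 3 and (A11) give $E|v_j^3-g_j^3|\le Ch_j\sqrt{\omega_j}\le C\omega_j$. ∎

### Proof of Proposition 4

Let $u_j=e_j\rho'(e_jv_j)$. On $\mathcal E$, $b=\sum_jx_ju_j-\hat\lambda/n$. By (A1) and (A7), it suffices to prove $Eu_j=O(\omega_j)$.

Fix $j$ and put $y_{ij}=x_i^\top\hat\lambda_j$. On $\mathcal E$, subtracting the equations for $\hat\lambda$ and $\hat\lambda_j$ gives $A_jd_j=x_ju_j$, where
$$A_j=I/n+\sum_{i\ne j}c_iz_iz_i^\top,\qquad c_i=\frac1{(1+e_iv_i)(1+e_iy_{ij})}=1-2e_iy_{ij}+O(e_i^2y_{ij}^2+|z_i||z_j|).$$
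Thus $v_j=y_j+\tilde hu_j$, with $\tilde h=x_j^\top A_j^{-1}x_j\le Ch_j$. Introduce two variables that are independent of $e_j$:
$$\Theta=\sum_{i\ne j}h_{ij}^2(1-e_i^2+2e_i^3y_{ij}),$$
$$\Psi=\Big|\sum_{i\ne j}(e_i^2-1)h_{ij}x_i\Big|^2+\sum_{i\ne j}h_{ij}^2m_i^4(h_i+h_j+y_{ij}^2)+h_j^2+n^{-2}.$$
Since $E(m_i^4y_{ij}^2)\le\|m_i\|_8^4\|y_{ij}\|_4^2\le Ch_i$, we have $E\Psi\le C\omega_j$. On $\mathcal E$, $|y_{ij}-y_i|\le C\sqrt{h_i}(|z_i|+|z_j|)$. Together with (A2) and (A8), this gives $E\Theta=O(\omega_j)$.

From the identity
$$(A_j-I)x_j=(n^{-1}-h_j)x_j+\sum_{i\ne j}(e_i^2-1)h_{ij}x_i+\sum_{i\ne j}(c_i-1)e_ih_{ij}z_i$$
we obtain $|(A_j-I)x_j|^2\le C\Psi$ and $x_j^\top(A_j-I)x_j=-\Theta+O(m_j\Psi)$. Since $A_j^{-1}=I-(A_j-I)+(A_j-I)A_j^{-1}(A_j-I)$,
$$\tilde h=h_j+\Theta+O(m_j\Psi),\qquad |\tilde h-h_j|\le C\sqrt{h_j\Psi}.\tag{A12}$$

Drop the index $j$ from $e,y,v,u$. Let $\mathcal R$ denote any term that is $O\{m_j^5(y^4+\Psi)\}$ on $\mathcal E$. By independence, such a term has expectation $O(\omega_j)$. Note that $h_j^2$, $h_jy^2$ and $\sqrt{h_j\Psi}\,|y|$ are all $O(y^4+\Psi)$.

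With $u^0=e/(1+ey)$, the relation $v=y+\tilde hu$ gives
$$u=u^0-\tilde hu^0u^2=u^0-\tilde h(u^0)^3+\mathcal R.$$
Expanding $u^0$ in powers of $ey$ and using (A12), we find
$$u=e-e^2y+e^3(y^2-h_j-\Theta)-e^4(y^3-3h_jy)+\mathcal R.\tag{A13}$$
In the same way,
$$v=y+(h_j+\Theta)e-h_je^2y+\mathcal R,\qquad v^2=y^2+2h_jey+\mathcal R,\qquad v^3=y^3+\mathcal R.$$
Take expectations, recalling that $e$ is independent of $(y,\Theta)$ and $Ee=O(\omega_j)$. Since $Ev=0$, the first of these three relations gives $Ey=O(\omega_j)$. By Lemma 5, the other two give $Ey^2=h_j+O(\omega_j)$ and $Ey^3=O(\omega_j)$. Substituting in (A13) yields $Eu=O(\omega_j)$. ∎

### Proof of Theorem 1

Theorem 2 holds along every sequence of designs with $h\le n^{-c}$, and hence uniformly over such designs. By conditioning, its conclusions hold for random designs.

(i) By (3.3), $(l_n-a_n)/\sqrt{2p}\xrightarrow{d}N(0,1)$. It remains to show that $\hat a_n-a_n=o_p(\sqrt p)$, and for this we may fix the design. We use the argument of Hoeffding (1952).

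Let $\pi,\pi'$ be independent uniform permutations, independent of the data. By exchangeability, $l_n^\pi=a_n+Q_n^\pi+o_p(\sqrt p)$. Here $Q_n^\pi$ is the quadratic form in $\epsilon$ given by the off-diagonal part of a permuted copy $H_\pi$ of $H$. The matrix $EH_\pi$ has one eigenvalue in $[0,1]$ and $n-1$ equal eigenvalues in $[0,p/(n-1)]$. So the nonnegative variable $\operatorname{tr}(H_\pi H_{\pi'})$ has mean at most $1+p^2/(n-1)=o(p)$. Removing the diagonals changes this trace by at most $s_2=o(p)$.

Applying (F3) to linear combinations, conditionally on $(\pi,\pi')$, shows that $(Q_n^\pi,Q_n^{\pi'})/\sqrt{2p}$ converges to a pair of independent standard normal variables. Hence, at each point, the permutation distribution function of $(l_n^\pi-a_n)/\sqrt{2p}$ has mean tending to the standard normal value and variance tending to zero. Its medians are therefore $o_p(1)$.

(ii) The claim for $q=4$ follows from (3.2), because $s_2\le s_\kappa$. For $q>4$, take $\kappa\in(2,q/2)$, and put $T_n=Q_n/\sqrt{2p}$ and $b_n=B_n/\sqrt{2p}\ge0$. Then
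$$(l_n-p)/\sqrt{2p}=T_n+b_n\{1+o_p(1)\}+o_p(1),$$
which proves sufficiency. Conversely, (2.2) forces $b_n=O_p(1)$, and then $T_n+b_n\xrightarrow{d}N(0,1)$. Thus $E\{\arctan(T_n+b_n)-\arctan T_n\}\to0$. Since $b_n\ge0$ and $T_n$ is tight, $b_n=o_p(1)$. ∎

### Proof of Corollary 1

We may assume $\Sigma_n=I$. In each case $p\le n^{1-2/r-c}$ for some $c>0$ and all large $n$. Let $T=n^{1-c/2}$. Both $P(\max_i|X_i|^2>T)$ and $E(|X_1|^2;|X_1|^2>T)$ are at most $Cn(p/T)^{r/2}\to0$. Applying (F1) to the truncated rows shows that $\sum X_iX_i^\top\ge nI/2$ with probability tending to one.

On this event $h_i\le2|X_i|^2/n$. So Condition 2 holds, and $s_k=O_p(p^k/n^{k-1})$ for $k\le r/2$. Apply Theorem 1, taking $k=4$, $2$ and $3/2$ in the three cases. ∎

### Proof of Theorem 3

Take $\sigma=1$ and put $m=n/p$. Then $m\ge n^c$ and $m^3=O(\sqrt p)$.

*Step 1: one group.* For group $g$, let $\ell_g(t)=\sum\log(1+\epsilon_it)$, summed over the group. Let $\Delta_k$ be its $k$th sample moment minus $\mu_k$, and let $\Delta=\max_{k\le5}|\Delta_k|$. Call the group *regular* if $\Delta\le m^{-1/3}$. By Hoeffding's inequality this fails with probability at most $C\exp(-m^{1/3}/C)$. So all groups are regular with probability tending to one.

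In a regular group, $-\ell_g''(t)=m\{1+o(1)\}$ uniformly for $|t|\le4m^{-1/3}$. Its maximizer $t_g$ therefore satisfies $|t_g|\le2|\Delta_1|$ and $2\ell_g(t_g)=n_g\Delta_1^2\{1+o(1)\}$. Set $t_g=0$ for irregular groups. The variables $2\ell_g(t_g)$ are independent, with bounded third moments and variances tending uniformly to $2$. With $c_n$ the mean of their sum, Lyapunov's theorem gives
$$2\sum_g\ell_g(t_g)=c_n+\sqrt{2p}\,T_n,\qquad T_n\xrightarrow{d}N(0,1).\tag{A14}$$

Since $\mu_3=0$, the score equation of a regular group reads
$$t_g=\Delta_1-\Delta_2t_g+\Delta_3t_g^2-(\mu_4+\Delta_4)t_g^3+\mu_5t_g^4+O(\Delta^5).$$
Successive substitution gives
$$\begin{aligned}t_g={}&\Delta_1-\Delta_1\Delta_2+(\Delta_1\Delta_2^2+\Delta_1^2\Delta_3-\mu_4\Delta_1^3)\\&+(-\Delta_1\Delta_2^3-3\Delta_1^2\Delta_2\Delta_3+4\mu_4\Delta_1^3\Delta_2-\Delta_1^3\Delta_4+\mu_5\Delta_1^4)+O(\Delta^5).\end{aligned}$$
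The first two terms have mean zero. Multiplied by $n_g^2$, the means of the three cubic terms are $\mu_5,\mu_5,0$. Those of the five quartic terms tend to $0,-3\mu_5,0,-3\mu_5,3\mu_5$. Also $E\Delta^5=O(m^{-5/2})$. Hence $Et_g=-\mu_5m^{-2}\{1+o(1)\}$.

The average $\bar t=p^{-1}\sum_gt_g$ has variance $O\{(pm)^{-1}\}=o(m^{-4})$. Therefore
$$\bar t=-\mu_5m^{-2}\{1+o_p(1)\}.\tag{A15}$$

*Step 2: the added points.* Let $\Lambda(u)=\sup\{\sum_g\ell_g(\lambda_g):p^{-1}\sum_g\lambda_g=u\}$. Then
$$l_n=2\sup_u\Big\{\Lambda(u)+\sum_{i\le\nu}\log(1+\epsilon_i\sqrt p\,u)\Big\}.\tag{A16}$$
Suppose that all groups are regular and $\mu_5\bar t<0$. Then $\Lambda(\bar t)=\sum_g\ell_g(t_g)$.

By concavity, $\ell_g(t_g+x)\le\ell_g(t_g)-\varphi(x)$ for all $x$ and $g$. Here $\varphi$ is an even convex function, equal to $\{1-o(1)\}mx^2/2$ for $|x|\le m^{-1/3}$ and continued by its tangents. Jensen's inequality gives $\Lambda(u)\le\Lambda(\bar t)-p\varphi(u-\bar t)$. The expression in braces in (A16) is thus at most
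$$\Lambda(\bar t)+C\sqrt p\,|\bar t|+\Gamma(|u-\bar t|),\qquad \Gamma(x)=C\sqrt p\,x-p\varphi(x).$$
The function $\Gamma$ is concave. Its maximum is $O(1/m)$, attained at a point of order $1/(m\sqrt p)=o(m^{-2})$. Also $\sqrt p\,|\bar t|=o_p(p/m^3)$.

If $\mathcal I=0$, then $\epsilon_i\bar t\ge0$ for all $i\le\nu$. Taking $u=\bar t$ for the lower bound gives $l_n=2\Lambda(\bar t)+o_p(p/m^3)$.

If $\mathcal I=1$, then $\epsilon_i\bar t<0$ for some $i\le\nu$. The corresponding logarithm is finite only if
$$|u-\bar t|\ge|\bar t|-(|\epsilon_i|\sqrt p)^{-1}=|\bar t|\{1+o_p(1)\}.$$
Hence $l_n\le2\Lambda(\bar t)-pm\bar t^2\{1+o_p(1)\}$. The choice $\lambda_g=t_g-\bar t$, for which $u=0$, gives the matching lower bound. Now (4.1) follows from (A14) and (A15).

*Step 3: non-normality.* If $\nu\ge1$, then $0<P(\mathcal I=1)<1$. For $\tau<\infty$, the limit of $(l_n-c_n)/\sqrt{2p}$ is the independent sum of a standard normal variable and $-\mu_5^2\tau\mathcal I/\sqrt2$. This is not normal, by Cramér's decomposition theorem. For $\tau=\infty$, $(l_n-c_n)n^3/p^4$ has a two-point limit. In both cases, the convergence of types theorem excludes a normal limit. ∎

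### Proof of Corollary 2

The number $\nu$ of added points converges to a Poisson law with mean one, and $\max_g|n_gp/n-1|=o_p(1)$. Conditioning on the design in (4.1) gives
$$(l_n-c_n')/\sqrt{2p}=T_n+V_n+o_p(1),$$
where $V_n$ is a function of the design minus $\mu_5^2\tau\mathcal I/\sqrt2$. Given the design and $\mathcal I$, the variable $T_n$ is asymptotically standard normal. A standard normal limit would therefore force $Ee^{itV_n}\to1$ for all $t$, that is, $V_n=o_p(1)$. This is impossible: $P(\nu=1)\to e^{-1}$, and given such a design, $\mathcal I$ has a fixed nondegenerate law. ∎

### Proof of Theorem 4

Multiply the scores by independent random signs $e_i$ and condition on the original scores. This leaves $a_n^*$ unchanged. After a linear transformation, we have a fixed design with $\sum x_ix_i^\top=I$, $h\le c_*/\log p$ and errors $e_i=\pm1$. It suffices to prove a normal limit with scale $\sqrt{2p}$ and some deterministic center, since $a_n^*$ is a median of the conditional law.

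Let $f_i(v)=\rho(e_iv)-\phi(v)$, and let $\hat\lambda$ maximize $F(\lambda)=\sum f_i(x_i^\top\lambda)$. Then $-\nabla^2F\ge\frac49I$. Reversing all signs reverses $\hat\lambda$, so $E\hat\lambda=0$. Let $\hat\lambda-d_j$ be the maximizer after reversing $e_j$ alone. Lemma 2, with $m_i=M_i=1$, gives $|d_j|\le C\sqrt{h_j}$ and $\|D\|\le C$ for every sign vector.

Suppose that the squared changes of a function $V$ under single sign reversals always sum to at most $w$. Then $P(|V-EV|>t)\le2e^{-t^2/(Cw)}$ (Boucheron et al., 2013, Theorem 5.3). For $v_i=x_i^\top\hat\lambda$ this gives, with an absolute $c_1>0$,
$$P\big(\max_i|v_i|>1/4\big)\le2\sum_ie^{-c_1/h_i}\le Cp\,e^{-c_1/(2h)}.$$
The bound tends to zero if $c_*=c_1/4$. Outside this event $\nabla\ell(\hat\lambda)=0$, so $l_n=2F(\hat\lambda)$.

Let $\tilde\lambda=\sum x_ie_i$. Since $f_i'(v)=e_i-v+O(v^2)$ on $\mathbb R$, strong concavity gives
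$$E|\hat\lambda-\tilde\lambda|^2\le C\sum_iE(x_i^\top\tilde\lambda)^4\le Cs_2.$$
Reversing $e_j$ lowers $\max F$ by an amount between the values of $\rho(e_jv)-\rho(-e_jv)$ at $v=v_j$ and at $v=v_j-x_j^\top d_j$. This amount is $2e_jv_j+O(v_j^2+h_j)$. The same reversal lowers $Q_n/2$ by $2e_jx_j^\top\tilde\lambda-2h_j$. The Efron–Stein inequality and $Ev_j^4\le Ch_j^2$ now give $\operatorname{Var}\{2F(\hat\lambda)-Q_n\}\le Cs_2=o(p)$. The result follows from (F3). ∎
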